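# ON THE SYMMETRIC CONES BETWEEN COMPLETELY POSITIVE AND COPOSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a proper cone $\mathcal C$ in $\mathbb R^n$, the positive semidefinite cone lies between the completely positive cone of $\mathcal C$ and the copositive cone of the dual $\mathcal C^*$. This paper determines all symmetric cones (homogeneous cones that are self-dual for some inner product) in this position. If $\mathcal C$ is not itself symmetric, the semidefinite cone is the only one. If $\mathcal C$ is symmetric, they form an explicit list. For the nonnegative orthant the list is indexed by the partitions of $\{1,\dots,n\}$, and its intersection is the doubly nonnegative cone. No invariance is assumed of the cones being classified; it is derived from a Liouville theorem for the canonical barrier of $\mathcal C$.

**Key words.** Completely positive cone, Copositive cone, Symmetric cone, Doubly nonnegative cone, Canonical barrier.

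**AMS subject classifications.** 15B48, 17C20, 53A15, 90C25.

## 1. Introduction

Let $\mathcal C$ be a proper cone in $\mathbb R^n$, that is, a closed convex pointed cone with nonempty interior. In the space $\mathcal S^n$ of real symmetric matrices, its *completely positive cone* and its *copositive cone* are the mutually dual cones
$$\mathcal K_{\mathcal C}=\operatorname{conv}\{uu^T:u\in\mathcal C\},\qquad \mathcal E_{\mathcal C}=\{X:u^TXu\ge0\text{ for all }u\in\mathcal C\}.$$

Gowda and Sznajder [10] proved that for $n>1$ these cones are neither homogeneous nor self-dual for the trace inner product. Their argument for self-duality uses a cone that has both properties and lies between the two, namely the positive semidefinite cone $\mathcal S^n_+$. When $\mathcal C=\mathbb R^n_+$, the cone $\mathcal N^n$ of entrywise nonnegative matrices is a second such cone, and $\mathcal S^n_+\cap\mathcal N^n$ is the familiar doubly nonnegative relaxation. We ask what other cones can play this role.

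Call a proper cone *symmetric* if it is homogeneous and self-dual for *some* inner product. Call a closed convex cone $K\subseteq\mathcal S^n$ *intermediate* for $\mathcal C$ if
$$\mathcal K_{\mathcal C}\subseteq K\subseteq\mathcal E_{\mathcal C^*},\qquad\text{equivalently,}\qquad \mathcal K_{\mathcal C}\subseteq K\ \text{ and }\ \mathcal K_{\mathcal C^*}\subseteq K^*. \tag{1.1}$$
For self-dual $\mathcal C$ the upper cone is $\mathcal E_{\mathcal C}$. In general, using $\mathcal C^*$ makes the notion independent of coordinates: if $K$ is intermediate for $\mathcal C$ and $g$ is invertible, then $gKg^T$ is intermediate for $g\mathcal C$.

Theorem 3.5 lists the intermediate symmetric cones of every proper cone $\mathcal C$. It has the following consequences.

- If $\mathcal C$ is not symmetric, the only one is $\mathcal S^n_+$.
- If $\mathcal C$ is irreducible and symmetric, there are others, except when $\mathcal C$ is a half-line or a real semidefinite cone of order at least five.
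- If $\mathcal C=\mathbb R^n_+$, there is exactly one for each partition of $\{1,\dots,n\}$, and their intersection is $\mathcal S^n_+\cap\mathcal N^n$.

The main difficulty is that $\mathcal C$ may have no automorphisms besides scalings, and nothing is assumed about its boundary. We show that every intermediate symmetric cone is nevertheless preserved by a large Lie algebra built from the canonical barrier of $\mathcal C$.

To our knowledge, the question has not been considered before. The automorphisms of $\mathcal K_{\mathcal C}$ are determined in [11], and its facial exposedness over symmetric cones is settled in [18]. Particular generalizations of the doubly nonnegative cone are constructed in [6] and [19]. The closest results concern tensor products of two Jordan algebras, where Hanche-Olsen [12], Barnum and Wilce [3], and Barnum, Graydon and Wilce [2] established the special role of complex Hermitian matrices. That phenomenon reappears in the off-diagonal blocks of our list. The sources of our methods are credited where they are used.

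Section 2 collects background. Section 3 constructs the cones and states the classification. The Liouville theorem is proved in Section 4 and applied to invariance in Section 5. Section 6 shows that the list is complete, and Section 7 draws the consequences.

## 2. Preliminaries

For a Euclidean space $V$, we write $\mathcal S(V)$ for the self-adjoint operators with the trace inner product, and $\mathcal S_+(V)$ for the semidefinite ones. The group $GL(V)$ acts by $X\mapsto gXg^T$. The complex Hermitian analogues are $\mathcal H(E)$ and $\mathcal H_+(E)$, or $\mathcal H^r$ and $\mathcal H^r_+$ when $E=\mathbb C^r$.

The Lie algebra of the automorphism group of a proper cone $K$ is $\mathfrak{aut}(K)$. A Lie algebra *preserves* $K$ if it acts through $\mathfrak{aut}(K)$. A proper cone is a direct sum of irreducible cones in a unique way, so such an algebra preserves each summand.

### 2.1. Symmetric cones

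We use the following facts from [7]. Symmetric cones are the cones of squares of Euclidean Jordan algebras, and irreducible cones correspond to simple algebras. We write $e$ for the unit, $L(u)$ for multiplication by $u$, and $P(u)=2L(u)^2-L(u^2)$. The operators $L(u)$ generate the Lie algebra of the automorphism group of the cone.

Let $V$ be simple of rank $r$, with Jordan frame $c_1,\dots,c_r$. Its Peirce decomposition is
$$V=\bigoplus_a\mathbb Rc_a\oplus\bigoplus_{a<b}V_{ab}.$$
For $r\ge2$, the spaces $V_{ab}$ have a common dimension $d\geq 1$, the *Peirce constant*. The cone is $\mathcal S^r_+$ if $d=1$ and $\mathcal H^r_+$ if $d=2$. On $\operatorname{span}\{L(c_a)\}$, define $\epsilon_a(\sum_b t_bL(c_b))=t_a/2$. Then $c_a$ has weight $2\epsilon_a$, and $V_{ab}$ has weight $\epsilon_a+\epsilon_b$.

**Lemma 2.1.** *Let $K$ be an irreducible symmetric cone of rank $q$, with Peirce constant $\delta$ if $q\geq2$. Suppose that an abelian Lie algebra $\mathfrak a$ preserves $K$ and acts diagonalizably over $\mathbb R$. Then there are $\lambda_1,\dots,\lambda_q\in\mathfrak a^*$ such that the weights on $\operatorname{span}K$, counted with multiplicity, are*
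$$2\lambda_s\quad(\text{once for each }s),\qquad \lambda_s+\lambda_{s'}\quad(\delta\text{ times for each }s<s').$$
*Every vertex of the convex hull of the weights is one of the $2\lambda_s$. So is the weight of any nonzero weight vector in $K$.*

*Proof.* The maximal $\mathbb R$-diagonalizable subalgebras of the reductive algebra $\mathfrak{aut}(K)$ are conjugate [20, Chapter 5, §4]. One of them is spanned by the multiplication operators of a Jordan frame. After conjugation we may assume that $\mathfrak a$ acts through it, and the Peirce decomposition gives the list.

The claim about vertices holds because $\lambda_s+\lambda_{s'}$ is the midpoint of $2\lambda_s$ and $2\lambda_{s'}$. A nonzero weight vector whose weight is none of the $2\lambda_s$ has Jordan trace zero, so it is not in $K$. ∎

### 2.2. Four quoted results

**(A) The canonical barrier** (Cheng and Yau; Fox [8, Theorems 1.3–1.5]; Hildebrand [13]). On $\operatorname{int}\mathcal C$ there is a unique smooth convex function $F=F_{\mathcal C}$ that satisfies
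$$\det F''=e^{2F},$$
tends to $+\infty$ at the boundary, and has a complete Hessian metric $H_x=F''(x)$. The Ricci curvature of this metric is bounded below. The function $F$ is self-concordant, and $F(tx)=F(x)-n\log t$.

By uniqueness, $F_{g\mathcal C}(gx)=F_{\mathcal C}(x)-\log|\det g|$, and the barrier of a direct sum is the sum of the barriers. Put $\|\xi\|_x^2=\xi^TH_x\xi$. The standard properties of logarithmically homogeneous self-concordant barriers [17, Chapter 2] give $H_xx=-F'(x)$, $\|x\|_x^2=n$, and
$$|F'''(x)[\xi,\eta,\zeta]|\le2\|\xi\|_x\|\eta\|_x\|\zeta\|_x, \tag{2.1}$$
$$x+\xi\in\mathcal C\ \text{ if }\|\xi\|_x\le1,\qquad \|y\|_x\le x^TH_xy\ \text{ if }y\in\mathcal C. \tag{2.2}$$

**(B) The Omori–Yau principle** [22]. Let $f$ be a smooth function, bounded above, on a complete Riemannian manifold with Ricci curvature bounded below. Then there are points $x_k$ with $f(x_k)\to\sup f$ and $\limsup\Delta f(x_k)\le0$.

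**(C) Minimal vectors** ([21]; see [5, Theorem 1.1]). Let $\rho$ be a rational representation of $GL_n(\mathbb R)$ on a Euclidean space, with $\rho(g^T)=\rho(g)^T$. An orbit on which the norm attains its infimum is closed. The closure of any orbit contains exactly one closed orbit.

**(D) Prolongations** (Cartan; Kobayashi and Nagano [15]; see also [9, §1]). For a linear Lie algebra $\mathfrak h$, let $\mathfrak h^{(2)}$ be the space of homogeneous cubic vector fields whose Jacobian lies in $\mathfrak h$ at every point. If $\mathfrak h\subseteq\mathfrak{gl}_n(\mathbb C)$ is irreducible and $\mathfrak h^{(2)}\ne0$, then $\mathfrak h$ is $\mathfrak{gl}_n$, $\mathfrak{sl}_n$, $\mathfrak{sp}(\omega)$ or $\mathbb CI\oplus\mathfrak{sp}(\omega)$, where $\omega$ is a symplectic form.

## 3. Examples and the classification theorem

Let $\mathcal C$ be the cone of squares of a simple algebra $V$ of rank $r\ge2$ and Peirce constant $d$, with inner product $\operatorname{tr}(u\circ v)$. By [7, Theorem XI.2.4], the $\mathfrak{aut}(\mathcal C)$-module $V$ is absolutely irreducible, and
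$$\mathcal S(V)=U\oplus U'$$
is an orthogonal sum of two inequivalent absolutely irreducible modules. Here $U$ is spanned by the operators $cc^T$ with $c$ a primitive idempotent.

For $t\ne0$, let $T_t$ act as the identity on $U$ and as multiplication by $t$ on $U'$. Put
$$K_t=\{X\in\mathcal S(V):T_tX\succeq0\},\qquad \tau=\frac{rd+2}{2r-2}.$$
Each $K_t$ is linearly isomorphic to $K_1=\mathcal S_+(V)$.

**Lemma 3.1.**

(i) *With $\alpha=(2t+d)/(2+d)$, we have $T_t(uu^T)=\alpha\,uu^T+(1-\alpha)P(u)$.*

(ii) *For $a\ne b$, the weights $4\epsilon_a$, $3\epsilon_a+\epsilon_b$, $2\epsilon_a+2\epsilon_b$ have multiplicities $1$, $d$, $d(d+1)/2$ in $U$, and $0$, $0$, $1$ in $U'$.*

*Proof.* The linear map $\mathcal P:uu^T\mapsto P(u)$ is equivariant. It fixes $U$, because $P(c)=cc^T$ for primitive $c$.

Let $M=c_ac_b^T+c_bc_a^T$, and let $\Pi$ be the orthogonal projection onto $V_{ab}$. For a unit vector $z\in V_{ab}$, the Peirce rules give
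$$\mathcal P(M)=\Pi,\qquad \mathcal P(zz^T)=zz^T+\tfrac12(M-\Pi).$$
Summing over an orthonormal basis of $V_{ab}$ shows that $\mathcal P(M-\Pi)=-\frac d2(M-\Pi)$. Hence $\mathcal P$ acts as $-d/2$ on $U'$, which proves (i).

The weight space of $2\epsilon_a+2\epsilon_b$ is $\mathbb RM\oplus\mathcal S(V_{ab})$. It is spanned by $M-\Pi\in U'$ and the $\mathcal P$-fixed elements $zz^T+\frac12M\in U$. The other two weight spaces are spanned by $c_ac_a^T$ and by its images $c_az^T+zc_a^T$ under the action of $2L(z)$, so they lie in $U$. ∎

**Proposition 3.2.** *The cones $K_t$ are distinct, and $K_t^*=K_{1/t}$. The cone $K_t$ is intermediate if and only if $t=1$ or $-\tau\le t\le-1/\tau$.*

*Proof.* The formula for the dual holds because $T_t$ is self-adjoint. By equivariance and homogeneity, $\mathcal K_{\mathcal C}\subseteq K_t$ if and only if
$$T_t(ee^T)=\alpha\,ee^T+(1-\alpha)I\succeq0.$$
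Since $\|e\|^2=r$, this means $-1/(r-1)\le\alpha\le1$, that is, $-\tau\le t\le1$. Condition (1.1) imposes this on both $t$ and $1/t$, which gives the stated range.

If $K_t=K_{t'}$, then $T_{t/t'}$ is an automorphism of $\mathcal S_+(V)$ and sends $ee^T$ to an operator of rank one. As $\dim V\ge3$, the displayed formula forces $t/t'=1$. ∎

The interval $[-\tau,-1/\tau]$ is empty exactly when $d=1$ and $r\ge5$. Otherwise it contains $-1$. For the second order cone in $\mathbb R^n$, $n\geq 3$, we have $\tau=n-1$ and $T_tX=X-\frac{1-t}{n}\langle X,J\rangle J$, where $J=\operatorname{diag}(1,-1,\dots,-1)$.

**Example 3.3.** Let $\mathcal C=\mathcal H^r_+$ with $r\ge2$. The Kronecker square $uu^T\mapsto u\otimes u$ maps $\mathcal S(V)$ isometrically onto the Hermitian operators on $\mathbb C^r\otimes\mathbb C^r$ that commute with the flip. It identifies
$$U=\mathcal H(\operatorname{Sym}^2\mathbb C^r),\qquad U'=\mathcal H(\wedge^2\mathbb C^r).$$
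The cone
$$\mathcal B=\mathcal H_+(\operatorname{Sym}^2\mathbb C^r)\oplus\mathcal H_+(\wedge^2\mathbb C^r)$$
is symmetric, equals its dual, and contains $\mathcal K_{\mathcal C}$. So it is intermediate. Constraints of this Kronecker type are used in [1].

Now let $\mathcal C$ be any proper cone, with irreducible decomposition $\mathcal C_1\oplus\dots\oplus\mathcal C_k$. We choose coordinates in which the spans $V_i$ of the summands are orthogonal and each symmetric $\mathcal C_i$ is a cone of squares with the trace inner product. For $i<j$, we identify the $(i,j)$ block of $\mathcal S^n$ with $V_i\otimes V_j$, so that $u\otimes v$ stands for $uv^T+vu^T$.

**Definition 3.4.** A *link* between $\mathcal C_i$ and $\mathcal C_j$ is one of the following cones in $V_i\otimes V_j$.

(a) If one summand is a half-line and the other is symmetric: the cone $\{u\otimes v:u\in\mathcal C_i,\ v\in\mathcal C_j\}$.

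(b) If $\mathcal C_i=\mathcal H^r_+$ and $\mathcal C_j=\mathcal H^s_+$ with $r,s\ge2$: the cone $\mathcal H^{rs}_+$, or its image under transposition of the second factor.

No other pair has a link.

**Theorem 3.5.** *Let $\mathcal C=\mathcal C_1\oplus\dots\oplus\mathcal C_k$ be a proper cone, in the coordinates above. Choose a partition of $\{1,\dots,k\}$ such that any two summands in different classes have a link. Form the direct sum of the following cones:*

(i) *for each class $\beta$ with at least two elements, the cone $\mathcal S_+(V_\beta)$, where $V_\beta=\bigoplus_{i\in\beta}V_i$;*

(ii) *for each class $\{i\}$, one cone in $\mathcal S(V_i)$, chosen from*
- *$\mathcal S_+(V_i)$,*
- *the cones $K_t$ of $\mathcal C_i$ with $-\tau\le t\le-1/\tau$, if $\mathcal C_i$ is symmetric of rank at least two,*
- *$\mathcal B$, if $\mathcal C_i=\mathcal H^r_+$ with $r\ge2$;*

(iii) *for each pair $i<j$ in different classes, a link in $V_i\otimes V_j$.*

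*The result is an intermediate symmetric cone. Every intermediate symmetric cone arises from exactly one such set of choices.*

*Proof of the first assertion and of uniqueness.* The chosen cones are symmetric, and their spans form an orthogonal decomposition of $\mathcal S^n$. They contain the corresponding blocks of $uu^T$ for every $u\in\mathcal C$. Their duals are permitted choices for $\mathcal C^*=\bigoplus\mathcal C_i^*$. This gives (1.1).

The irreducible summands of the resulting cone determine the partition and show where $\mathcal B$ was chosen. The parameters $t$ are determined by Proposition 3.2. The two links in (b) differ because partial transposition does not preserve semidefiniteness. ∎

The next three sections prove that there are no other cones.

## 4. A Liouville theorem

For $x\in\operatorname{int}\mathcal C$ and $\xi\in\mathbb R^n$, put
$$L_x(\xi)=-\tfrac12H_x^{-1}\partial_\xi H_x.$$
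Let $\mathfrak g(\mathcal C)\subseteq\mathfrak{gl}_n(\mathbb R)$ be the Lie algebra generated by all these operators.

Each $L_x(\xi)$ is self-adjoint for $H_x$, and
$$L_x(\xi)\eta=L_x(\eta)\xi,\qquad L_x(x)=I,\qquad \operatorname{tr}L_x(\xi)=-\partial_\xi F(x)=\xi^TH_xx. \tag{4.1}$$
These follow, in order, from the symmetry of $F'''$, logarithmic homogeneity, and the equation $\det F''=e^{2F}$. Differentiating in $x$ and omitting the subscript, we also have
$$\partial_\xi H^{-1}=2L(\xi)H^{-1},\qquad \partial_\xi L(\eta)=2L(\xi)L(\eta)-\tfrac12H^{-1}\partial_\xi\partial_\eta H. \tag{4.2}$$

**Lemma 4.1.** *Let $L:\mathbb R^n\to\mathfrak{gl}_n(\mathbb R)$ be linear, with $L(\xi)\eta=L(\eta)\xi$ and $L(e)=I$ for some $e$. If $M$ commutes with every $L(\xi)$, then $M=L(Me)$.*

*Proof.* We have $M\xi=ML(\xi)e=L(\xi)Me=L(Me)\xi$. ∎

**Theorem 4.2.** *Let $\rho$ be a representation as in* (C)*, and let $w$ be a vector in its space. If*
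$$f(x)=\|\rho(H_x^{1/2})w\|^2$$
*is bounded on $\operatorname{int}\mathcal C$, then $\mathfrak g(\mathcal C)$ annihilates $w$.*

*Proof.* Write $A\cdot w$ for the derived action of $A\in\mathfrak{gl}_n(\mathbb R)$.

*Step 1: the Laplacian of $f$.* Fix $x$. Replacing $(\mathcal C,x,w)$ by $(g\mathcal C,gx,\rho(g)w)$ with $g=H_x^{1/2}$, we may assume that $H_x=I$. Write $L_j=L(e_j)$, where $e_1,\dots,e_n$ is the standard basis. Taking traces in the second identity of (4.2) and using (4.1) gives, at $x$,
$$-\delta_{ab}=2\operatorname{tr}(L_aL_b)-\tfrac12\sum_jF_{abjj}.$$
By (4.2) and the symmetry of $F'''$, the right side is the $(a,b)$ entry of $\sum_j\partial_jL_j$. Thus $\sum_j\partial_jL_j=-I$. From (4.1) we also get $\sum_jL_je_j=x$.

The Christoffel symbols of the Hessian metric are $\Gamma(\xi,\eta)=-L(\xi)\eta$. Hence $\Delta f=\sum_j\partial_j^2f+\sum_jx_j\partial_jf$ at $x$. Since $f=\langle\rho(H)w,w\rangle$, we have there
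$$\partial_j^2f=4\|L_j\cdot w\|^2-2\langle(\partial_jL_j)\cdot w,w\rangle,\qquad \sum_jx_j\partial_jf=-2\langle I\cdot w,w\rangle.$$
The terms containing $I\cdot w$ cancel, leaving
$$\Delta f(x)=4\sum_j\|L_j\cdot w\|^2. \tag{4.3}$$

*Step 2: passage to a limit.* Choose $x_k$ as in (B). Put
$$g_k=H_{x_k}^{1/2},\qquad w_k=\rho(g_k)w,\qquad L^k(\xi)=g_kL_{x_k}(g_k^{-1}\xi)g_k^{-1}.$$
The $w_k$ are bounded by hypothesis, the $L^k$ are bounded by (2.1), and $\|g_kx_k\|^2=n$. Along a subsequence, therefore, $w_k\to w'$, $L^k\to L'$ and $g_kx_k\to e'$.

The matrices $L'(\xi)$ are symmetric, and $(L',e')$ satisfies the hypotheses of Lemma 4.1. By (B) and (4.3),
$$\|w'\|^2=\sup f,\qquad L'(\xi)\cdot w'=0\quad\text{for all }\xi.$$

*Step 3: $w'$ has least norm in its orbit.* Define a matrix $M$ by $\operatorname{tr}(MA)=\langle A\cdot w',w'\rangle$ for all $A$. It is symmetric, since the right side vanishes for skew $A$. For $B=L'(\xi)$,
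$$\operatorname{tr}([B,M]A)=\langle A\cdot(B\cdot w'),w'\rangle-\langle A\cdot w',B\cdot w'\rangle=0.$$
So $M$ commutes with every $L'(\xi)$, and Lemma 4.1 gives $M=L'(Me')$. Consequently $\operatorname{tr}M^2=\langle M\cdot w',w'\rangle=0$, and $M=0$.

For symmetric $A$, the convex function $t\mapsto\|\rho(e^{tA})w'\|^2$ thus has derivative zero at $0$. The claim follows by polar decomposition.

*Step 4: conclusion.* Let $w''$ have least norm in the closure of the orbit of $w$. This closure contains $w'$. By (C), the orbits of $w'$ and $w''$ are closed, and hence equal. Therefore
$$\sup f=\|w'\|^2=\|w''\|^2\le\inf f.$$
So $f$ is constant, and (4.3) gives $L_x(\xi)\cdot w=0$ for all $x$ and $\xi$. ∎

**Remark 4.3.** Formula (4.3) expresses the known harmonicity of the map from an affine sphere to the space of inner products; see [16] for surfaces. The matrix $M$ is the moment map of Kempf–Ness theory [5].

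## 5. Invariance

We first identify $\mathfrak g(\mathcal C)$. The answer is modelled on Benoist's theorem [4] on Zariski closures of groups dividing a convex cone, but no group is required here. The last step of the proof is a form of Hildebrand's characterization [14] of barriers with parallel third derivative.

**Proposition 5.1.** *We have $\mathfrak g(\mathcal C)=\bigoplus_i\mathfrak g(\mathcal C_i)$. Moreover, $\mathfrak g(\mathcal C_i)=\mathfrak{aut}(\mathcal C_i)$ if $\mathcal C_i$ is symmetric, and $\mathfrak g(\mathcal C_i)=\mathfrak{gl}(V_i)$ otherwise.*

*Proof.* The first assertion holds because canonical barriers add.

*Symmetric cones.* In a simple algebra, equivariance and homogeneity show that the canonical barrier is a positive multiple of $-\log\det$, up to an additive constant. Its Hessian at $x$ is a multiple of $P(x)^{-1}$. So $L_e$ is the Jordan multiplication, and the same follows for every symmetric cone. For automorphisms $g$ we have
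$$L_{gx}(g\eta)=gL_x(\eta)g^{-1}.$$
Hence every $L_x(\xi)$ lies in $\mathfrak{aut}(\mathcal C)$, and $\mathfrak g(\mathcal C)=\mathfrak{aut}(\mathcal C)$. Differentiating the last identity along $g=\exp(tL_x(\xi))$ gives
$$\partial_\xi L(\eta)=[L(\xi),L(\eta)]-L(L(\xi)\eta). \tag{5.1}$$

Now let $\mathcal C$ be any irreducible proper cone, and write $\mathfrak g=\mathfrak g(\mathcal C)$. We must show that $\mathfrak g=\mathfrak{gl}_n(\mathbb R)$ or $\mathcal C$ is symmetric.

*The action of $\mathfrak g$ is absolutely irreducible.* Let $W_1$ be an invariant subspace. Its $H_x$-orthogonal complement $H_x^{-1}W_1^\perp$ is invariant under each $L_x(\xi)$. By the first identity in (4.2), this complement is a fixed subspace $W_2$.

The mixed second derivatives of $F$ along $W_1$ and $W_2$ thus vanish. Since $\operatorname{int}\mathcal C$ is convex, $F(x_1+x_2)=F_1(x_1)+F_2(x_2)$, where $F_i$ is smooth on the projection $\Omega_i$ of $\operatorname{int}\mathcal C$ to $W_i$. As $F$ is a barrier, the connected set $\Omega_1+\Omega_2$ contains no boundary point of $\mathcal C$. So it equals $\operatorname{int}\mathcal C$, and irreducibility forces $W_1=0$ or $W_2=0$.

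By Lemma 4.1, an operator commuting with $\mathfrak g$ is $H_x$-self-adjoint. It has a real eigenvalue and is therefore scalar. Hence $\mathfrak g_{\mathbb C}$ acts irreducibly.

*The case $\mathfrak g^{(2)}\ne0$.* Since $I\in\mathfrak g$, (D) leaves only $\mathfrak g_{\mathbb C}=\mathfrak{gl}_n$, or $\mathfrak g_{\mathbb C}=\mathbb CI\oplus\mathfrak{sp}(\omega)$ with $n\ge4$. In the latter case, for fixed $x$ there is a linear form $\ell$ with
$$\omega(L_x(\xi)\eta,\zeta)+\omega(\eta,L_x(\xi)\zeta)=\ell(\xi)\,\omega(\eta,\zeta).$$
The cyclic sum of the left side vanishes by (4.1). So $\ell\wedge\omega=0$, which forces $\ell=0$ when $n\geq4$. But $\ell(x)=2$. Thus $\mathfrak g=\mathfrak{gl}_n(\mathbb R)$.

*The case $\mathfrak g^{(2)}=0$.* Write $\xi\eta=L_x(\xi)\eta$. The difference of the two sides of (5.1) lies in $\mathfrak g$. By (4.2), its value on $\zeta$ is
$$-\tfrac12H^{-1}(\partial_\xi\partial_\eta H)\zeta+\xi(\eta\zeta)+\eta(\xi\zeta)+\zeta(\xi\eta).$$
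This is symmetric in $\xi,\eta,\zeta$, so it is the polarization of an element of $\mathfrak g^{(2)}$ and vanishes. Hence (5.1) holds throughout $\operatorname{int}\mathcal C$.

Fix $x_0$ and use the product at $x_0$. The vector fields $Q(y)=y^2$ and $A(y)=uy$ have Jacobians in $\mathfrak g$, a property preserved by Lie brackets. So the cubic field
$$[Q,[A,Q]](y)=2\big(L(y^2)L(y)+2L(y)L(y^2)-L(y\,y^2)-2L(y)^3\big)u$$
vanishes for every $u$. Subtracting from the operator in parentheses its $H_{x_0}$-adjoint gives $[L(y),L(y^2)]=0$. This is the Jordan identity, so the product defines a Euclidean Jordan algebra with unit $x_0$.

Let $\widetilde{\mathcal C}$ be its cone of squares, with barrier $\widetilde F$ and operators $\widetilde L_x$. Both $L$ and $\widetilde L$ satisfy (5.1), and they agree at $x_0$. Along a segment from $x_0$, (5.1) is an ordinary differential equation. So $L=\widetilde L$ on the intersection of the two open cones. Taking traces shows that $F-\widetilde F$ is constant there. Since both functions are barriers, $\mathcal C=\widetilde{\mathcal C}$. ∎

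**Theorem 5.2.** *Every intermediate symmetric cone $K$ is preserved by $\mathfrak g(\mathcal C)$.*

*Proof.* Put $N=n(n+1)/2$. For $X\in\operatorname{int}K$, let
$$p_K(X)=\Big(\int_{K^*}e^{-\langle X,Y\rangle}\,dY\Big)^{-2}.$$
For an invertible linear map $T$ of $\mathcal S^n$, we have $p_{TK}(TX)=(\det T)^2p_K(X)$. Take $T=P(X^{1/2})$ in a Jordan algebra of $K$, and evaluate at the unit. This shows that $p_K$ is a positive multiple of $X\mapsto\det P(X)$. So $p_K$ is a form of degree $2N$, and $\operatorname{int}K$ is a connected component of $\{p_K\ne0\}$.

On forms of degree $2N$ on $\mathcal S^n$, define
$$(\rho(g)p)(X)=(\det g)^{2(n+1)}p(g^{-1}Xg^{-T}).$$
With the inner product inherited from $(\mathbb R^n)^{\otimes4N}$, this representation is as in (C). It satisfies $\rho(g)p_K=p_{gKg^T}$.

For $x\in\operatorname{int}\mathcal C$, choose an orthogonal $O$ such that $g=OH_x^{1/2}$ sends $x$ to $\sqrt n\,e_1$. By (2.2), both $g\mathcal C$ and $(g\mathcal C)^*$ contain the cone $\mathcal R$ generated by the closed unit ball about $\sqrt n\,e_1$. By (1.1), both $gKg^T$ and its dual contain $\mathcal K_{\mathcal R}$. This cone does not depend on $x$ and has nonempty interior [10, Proposition 3.1]. On that interior,
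$$0<p_{gKg^T}(X)\le\Big(\int_{\mathcal K_{\mathcal R}}e^{-\langle X,Y\rangle}\,dY\Big)^{-2}.$$

A family of forms of fixed degree that is pointwise bounded on an open set is bounded in norm. Hence $\|\rho(H_x^{1/2})p_K\|$ is bounded in $x$. By Theorem 4.2, each one-parameter group of $\mathfrak g(\mathcal C)$ fixes $p_K$. It therefore preserves the component $\operatorname{int}K$. ∎

## 6. Completeness of the list

Write $\mathfrak g=\mathfrak g(\mathcal C)$. If $\mathcal C_i$ is symmetric of rank at least two, let $\mathcal S(V_i)=U_i\oplus U_i'$ as in Section 3. Otherwise put $U_i=\mathcal S(V_i)$ and $U_i'=0$. By Proposition 5.1, the nonzero spaces among
$$U_i,\qquad U_i',\qquad V_i\otimes V_j\quad(i<j) \tag{6.1}$$
are absolutely irreducible, pairwise inequivalent $\mathfrak g$-modules. Their orthogonal sum is $\mathcal S^n$.

Choose a Jordan frame in each symmetric summand and a basis in each remaining $V_i$, and denote all these vectors by $c_a$. Let $\mathfrak a\subseteq\mathfrak g$ be spanned by the operators $L(c_a)$ in the former summands and the diagonal operators in the latter. In both cases write $2\epsilon_a$ for the weight of $c_a$. Every weight of $\mathcal S^n$ is a sum of four of the $\epsilon_a$.

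When Lemma 2.1 is applied to $\mathfrak a$, both $2\lambda_s$ and $\lambda_s+\lambda_{s'}$ have integer coefficients in the $\epsilon_a$. Thus *if one $\lambda_s$ has integer coefficients, they all do*.

### 6.1. Two lemmas on modules

**Lemma 6.1.** *Let $W$ be a real $\mathfrak g$-module with $\operatorname{Sym}^2W\cong B$, where $U_i\subseteq B\subseteq\mathcal S(V_i)$. Then $W\cong V_i$ and $B=\mathcal S(V_i)$.*

*Proof.* Fix $c_a\in V_i$. Take a Cartan subalgebra of $\mathfrak g_{\mathbb C}$ containing $\mathfrak a$, and order weights lexicographically so that $c_a$ has the greatest weight $\nu$ of $V_i$.

Since $c_ac_a^T\in B$, the greatest weight of $B$ is $2\nu$. So the greatest weight of $W$ is $\nu$, and $(V_i)_{\mathbb C}$ is a composition factor of $W_{\mathbb C}$. The hypothesis also gives $\dim W\le\dim V_i$. Hence the complexifications are isomorphic, and so are the real modules. ∎

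**Lemma 6.2.** *Let $E=\bigotimes_jE_j$, where $E_j$ is an irreducible module of a complex simple Lie algebra $\mathfrak s_j$. Let $\mathfrak s=\bigoplus_j\mathfrak s_j$, viewed as a real algebra. Suppose that $\mathfrak s$ preserves a cone $K\subseteq\mathcal H(E)$ linearly isomorphic to $\mathcal H_+(E)$. Then $K$ or $-K$ is obtained from $\mathcal H_+(E)$ by transposing some, possibly none, of the factors.*

*Proof.* The derived algebra of $\mathfrak{aut}(\mathcal H_+(W))$ is $\mathfrak{sl}(W)$. So there are a complex representation $W$ of the real algebra $\mathfrak s$ and a module isomorphism $\mathcal H(W)\to\mathcal H(E)$ carrying $\mathcal H_+(W)$ onto $K$.

The complexified module $W\otimes\overline W\cong E\otimes\overline E$ is irreducible, so $W$ is irreducible. Thus $W=M\otimes\overline{M'}$ with $M,M'$ complex-linear and irreducible, and $M\otimes M'\cong E$. A tensor product of two nontrivial irreducible modules of one simple algebra is reducible. Hence $W$ is obtained from $E$ by conjugating some factors.

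Transposition identifies $\mathcal H(\overline{E_j})$ with $\mathcal H(E_j)$ equivariantly. By Schur's lemma, our isomorphism is a real multiple of the resulting partial transposition. ∎

### 6.2. End of the proof of Theorem 3.5

Let $K$ be an intermediate symmetric cone. Let $K_0$ be an irreducible summand of $K$, with span $\mathcal A$ and Peirce constant $\delta$. By Theorem 5.2, $\mathfrak g$ preserves $K_0$, so $\mathcal A$ is a sum of spaces from (6.1). In particular, the spans of different summands are orthogonal. If $\Pi$ is the orthogonal projection onto $\mathcal A$, then (1.1) gives
$$\Pi(uu^T)\in K_0\quad(u\in\mathcal C),\qquad \Pi(vv^T)\in K_0^*\quad(v\in\mathcal C^*), \tag{6.2}$$
where the dual is taken in $\mathcal A$.

The projections onto the $V_i$ span the centre $\mathfrak z$ of $\mathfrak g$. Let $\zeta_1,\dots,\zeta_k$ be the dual basis, and apply Lemma 2.1 to $\mathfrak z$.

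Suppose that some $2\lambda_s$ equals $\zeta_i+\zeta_j$ with $i\ne j$. Since each $\lambda_s+\lambda_{s'}$ has integer coefficients, all the $2\lambda_{s'}$ equal $\zeta_i+\zeta_j$. Then $\mathcal A=V_i\otimes V_j$.

Otherwise the set of the $\lambda_s$ is $\{\zeta_i:i\in\beta\}$ for some $\beta$, and
$$\mathcal A=\bigoplus_{i\in\beta}B_i\ \oplus\bigoplus_{i<j\text{ in }\beta}V_i\otimes V_j,\qquad 0\ne B_i\subseteq\mathcal S(V_i). \tag{6.3}$$

*Case 1: $\mathcal A=V_i\otimes V_j$.* By (6.2), $K_0$ contains $u\otimes v$ for $u\in\mathcal C_i$ and $v\in\mathcal C_j$. If $\mathcal C_i$ were not symmetric, the identity component of $GL(V_i)$ would preserve $K_0$. This group sends $u$ to $-u$, which contradicts pointedness. So both summands are symmetric. If one is a half-line, (6.2) shows that $K_0$ is the link (a).

Otherwise let $d_i,d_j$ be their Peirce constants. Let $a\neq a'$ denote frame indices in $V_i$, and $b\neq b'$ frame indices in $V_j$. The $\mathfrak a$-weights $2\epsilon_a+2\epsilon_b$ are vertices of multiplicity one, and they are the only weights with even coefficients. So the $\lambda_s$ for $\mathfrak a$ are the $\epsilon_a+\epsilon_b$, each occurring once. Counting the multiplicities of
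$$\epsilon_a+\epsilon_{a'}+2\epsilon_b,\qquad 2\epsilon_a+\epsilon_b+\epsilon_{b'},\qquad \epsilon_a+\epsilon_{a'}+\epsilon_b+\epsilon_{b'}$$
gives $d_i=\delta$, $d_j=\delta$ and $d_id_j=2\delta$. Thus $d_i=d_j=\delta=2$. Lemma 6.2 now shows that $K_0$ is a link of type (b), the sign being fixed by (6.2).

*Case 2: (6.3) holds with $|\beta|\ge2$.* We first show that $U_i\subseteq B_i$ for each $i\in\beta$. If not, then $B_i=U_i'$. Take a primitive idempotent $u\in\mathcal C_i$ and a nonzero $v\in\mathcal C_j$ with $j\in\beta\setminus\{i\}$. Applying (6.2) to $su+v$ gives
$$s\,u\otimes v+\Pi(vv^T)\in K_0\qquad(s>0).$$
Hence $u\otimes v\in K_0$. Its $\mathfrak z$-weight is $\zeta_i+\zeta_j$, contrary to the last assertion of Lemma 2.1.

Next take $c_a\in V_i$ and $c_b\in V_j$ with $i\ne j$ in $\beta$. The $\mathfrak a$-weights $4\epsilon_a$ and $4\epsilon_b$ are vertices, and their midpoint has multiplicity one. So $\delta=1$.

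Thus $K_0\cong\mathcal S_+(W)$, and $W$ is a $\mathfrak g$-module because $\mathfrak{aut}(\mathcal S_+(W))=\mathfrak{gl}(W)$. Its $\mathfrak z$-weight spaces $W_i$ satisfy $\operatorname{Sym}^2W_i\cong B_i$. By Lemma 6.1, $W\cong V_\beta$ and $\mathcal A=\mathcal S(V_\beta)$. Therefore
$$K_0=\{X\in\mathcal S(V_\beta):TX\succeq0\}$$
for an invertible module map $T$. It acts by a scalar on each space in (6.1), say $t_{ii}$ on $U_i$ and $t_{ij}=t_{ji}$ on $V_i\otimes V_j$.

Choose nonzero $u_i\in\mathcal C_i$ with $u_iu_i^T\in U_i$. Applying (6.2) to $\sum u_i$ shows that the matrix $(t_{ij})$ is semidefinite. The dual condition shows the same for $(1/t_{ij})$. Hence $t_{ij}^2=t_{ii}t_{jj}$, and the semidefinite matrix $(t_{ij})$ has the form $(s_is_j)$. Composing $T$ with the congruence that scales $V_i$ by $1/s_i$, we may assume that all $t_{ij}=1$.

If $U_i'\ne0$, then $T$ restricts to some $T_t$ on $\mathcal S(V_i)$. Apply (6.2) to $e+u_j$, where $e$ is the unit of $V_i$ and $j\in\beta\setminus\{i\}$. A Schur complement and Lemma 3.1 give
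$$0\preceq T_t(ee^T)-ee^T=(1-\alpha)(I-ee^T).$$
Since $I-ee^T$ is indefinite, $\alpha=1$ and $t=1$. So $K_0=\mathcal S_+(V_\beta)$.

*Case 3: $\beta=\{i\}$ and $U_i\subseteq\mathcal A$.* Suppose first that $\mathcal C_i$ is a half-line or is not symmetric. Then $\mathfrak{gl}(V_i)$ preserves $K_0$ and $K_0^*$. By (6.2), each contains a semidefinite operator of rank one, and hence all of $\mathcal S_+(V_i)$. So $K_0=\mathcal S_+(V_i)$.

Now let $\mathcal C_i$ be symmetric, with rank $r\ge2$ and Peirce constant $d$. The weights $4\epsilon_a$ are vertices of multiplicity one. So the $\lambda_s$ consist of the $2\epsilon_a$, once each, together with some of the $\epsilon_a+\epsilon_b$.

Fix $a\ne b$, and let $\epsilon_a+\epsilon_b$ occur $m$ times. Put $\kappa=1$ if $U_i'\subseteq\mathcal A$, and $\kappa=0$ otherwise. Lemmas 2.1 and 3.1 each give the multiplicities of $3\epsilon_a+\epsilon_b$ and $2\epsilon_a+2\epsilon_b$. Equating them, we get
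$$m\delta=d,\qquad \delta+m+\frac{d(m-1)}2=\frac{d(d+1)}2+\kappa. \tag{6.4}$$

If $\delta=1$, Lemma 6.1 shows, as in Case 2, that $K_0=\{X\in\mathcal S(V_i):TX\succeq0\}$ for an invertible module map $T$. Its scalar on $U_i$ is positive by (6.2). So $K_0=K_t$ for some $t$, and Proposition 3.2 gives the permitted values.

If $\delta\ge2$, then $m\le d/2$ and $\delta+m\le d+1$. So the left side of the second equation in (6.4) is at most $d^2/4+d/2+1$. This gives $d^2/4+\kappa\le1$, whence $d=\delta=2$ and $\kappa=0$. By Example 3.3, Lemma 6.2 and (6.2),
$$K_0=\mathcal H_+(\operatorname{Sym}^2\mathbb C^r).$$

*Case 4: $\mathcal A=U_i'$.* The span of the summand that contains $U_i$ does not contain $U_i'$. By Cases 2 and 3, this forces $\mathcal C_i=\mathcal H^r_+$, and that summand is $\mathcal H_+(\operatorname{Sym}^2\mathbb C^r)$. Hence $\mathcal A=\mathcal H(\wedge^2\mathbb C^r)$.

If $r=2$, then $\mathcal A$ is a line and (6.2) determines $K_0$. Let $r\ge3$. By Lemma 3.1, the weights $2\epsilon_a+2\epsilon_b$ with $a\neq b$ are vertices of multiplicity one, and no other weight of $\mathcal A$ has even coefficients. So $K_0$ has rank $\binom r2$ and dimension $\binom r2^2$, which gives $\delta=2$. Lemma 6.2 and (6.2) give $K_0=\mathcal H_+(\wedge^2\mathbb C^r)$. For every $r\geq2$, then, the two summands together form $\mathcal B$.

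Finally, each $U_i$ lies in the span of exactly one summand. So the sets $\beta$ from Cases 2 and 3 partition $\{1,\dots,k\}$. For $i,j$ in different classes, $V_i\otimes V_j$ must be the span of a summand from Case 1. Thus $K$ is on the list. ∎

## 7. Some consequences

**Corollary 7.1.** *If a proper cone $\mathcal C$ is not symmetric, then $\mathcal S^n_+$ is its only intermediate symmetric cone. An irreducible symmetric cone has another one if and only if it is neither a half-line nor isomorphic to $\mathcal S^r_+$ with $r\ge5$.*

*Proof.* A summand that is not symmetric has no link with any other summand. So the partition in Theorem 3.5 has one class, and only $\mathcal S^n_+$ can be chosen. The second statement follows from Theorem 3.5 and the observation after Proposition 3.2. ∎

**Corollary 7.2.** *The symmetric cones between the classical completely positive and copositive cones of order $n$ are exactly the cones*
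$$K_\pi=\{X\in\mathcal S^n:\ X_{\beta\beta}\succeq0\text{ for each }\beta\in\pi,\ \ X_{ij}\ge0\text{ for }i,j\text{ in different classes}\},$$
*where $\pi$ is a partition of $\{1,\dots,n\}$. Their number is the $n$th Bell number. Their intersection is $\mathcal S^n_+\cap\mathcal N^n$, and their sum is $\mathcal S^n_++\mathcal N^n$.*

*Proof.* Apply Theorem 3.5 to a sum of $n$ half-lines. The coarsest and finest partitions give $\mathcal S^n_+$ and $\mathcal N^n$. Every $K_\pi$ contains the intersection of these two cones and lies in their sum. ∎

In [10], self-duality in $\mathcal S^n$ refers to the trace inner product. With that convention, and for self-dual $\mathcal C$, the upper inclusion in (1.1) is automatic.

**Corollary 7.3.** *Let $\mathcal C=\mathcal C^*$ be irreducible. The number of homogeneous cones that contain $\mathcal K_{\mathcal C}$ and are self-dual for the trace inner product is*

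- *one, if $\mathcal C$ is not homogeneous, is a half-line, or is isomorphic to $\mathcal S^r_+$ with $r\ge5$;*
- *three, if $\mathcal C$ is isomorphic to $\mathcal H^r_+$ with $r\ge2$;*
- *two, in all other cases.*

*Proof.* Such cones are intermediate by (1.1). If $\mathcal C$ is not homogeneous or is a half-line, use Corollary 7.1. Otherwise the inner product of $\mathbb R^n$ is a multiple of the trace form of a Jordan algebra of $\mathcal C$ [7]. By Proposition 3.2, the self-dual cones on the list are $K_1$, the cone $K_{-1}$ when $\tau\ge1$, and $\mathcal B$ when $d=2$. ∎

**Remark 7.4.** The first statement of Corollary 7.1 needs both homogeneity and self-duality of the intermediate cone. For $\mathcal C=\mathbb R_+\oplus\mathcal D$, the cone $\mathbb R_+\oplus\mathcal D\oplus\mathcal S^{n-1}_+$, with $\mathcal D$ in the off-diagonal block, is always intermediate. It is homogeneous when $\mathcal D$ is Vinberg's five-dimensional cone. It is self-dual when $\mathcal D$ is a self-dual cone over a regular pentagon. In neither case is $\mathcal C$ symmetric.

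## REFERENCES

[1] K.M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM Journal on Optimization*, 27:368–378, 2017.

[2] H. Barnum, M.A. Graydon, and A. Wilce. Composites and categories of Euclidean Jordan algebras. *Quantum*, 4:359, 2020.

[3] H. Barnum and A. Wilce. Local tomography and the Jordan structure of quantum theory. *Foundations of Physics*, 44:192–212, 2014.

[4] Y. Benoist. Convexes divisibles II. *Duke Mathematical Journal*, 120:97–120, 2003.

[5] C. Böhm and R.A. Lafuente. Real geometric invariant theory. arXiv:1701.00643.

[6] S. Burer and H. Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. *Operations Research Letters*, 40:203–206, 2012.

[7] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, New York, 1994.

[8] D.J.F. Fox. A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. *Annali di Matematica Pura ed Applicata*, 194:1–42, 2015. Theorem numbers as in arXiv:1206.3176.

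[9] B. Fu and J.-M. Hwang. Classification of non-degenerate projective varieties with non-zero prolongation and application to target rigidity. *Inventiones Mathematicae*, 189:457–513, 2012.

[10] M.S. Gowda and R. Sznajder. On the irreducibility, self-duality, and non-homogeneity of completely positive cones. *Electronic Journal of Linear Algebra*, 26:177–191, 2013.

[11] M.S. Gowda, R. Sznajder, and J. Tao. The automorphism group of a completely positive cone and its Lie algebra. *Linear Algebra and its Applications*, 438:3862–3871, 2013.

[12] H. Hanche-Olsen. JB-algebras with tensor products are C\*-algebras. In *Lecture Notes in Mathematics* 1132, Springer, Berlin, 223–229, 1985.

[13] R. Hildebrand. Canonical barriers on convex cones. *Mathematics of Operations Research*, 39:841–850, 2014.

[14] R. Hildebrand. Hessian potentials with parallel derivatives. arXiv:1303.7366.

[15] S. Kobayashi and T. Nagano. On filtered Lie algebras and geometric structures III. *Journal of Mathematics and Mechanics*, 14:679–706, 1965.

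[16] F. Labourie. Flat projective structures on surfaces and cubic holomorphic differentials. *Pure and Applied Mathematics Quarterly*, 3:1057–1099, 2007.

[17] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[18] M. Nishijima. Classification of facial exposedness of completely positive cones over symmetric cones. arXiv:2608.27062.

[19] M. Nishijima and K. Nakata. Generalizations of doubly nonnegative cones and their comparison. arXiv:2204.12119.

[20] A.L. Onishchik and E.B. Vinberg. *Lie Groups and Algebraic Groups*. Springer, Berlin, 1990.

[21] R.W. Richardson and P.J. Slodowy. Minimum vectors for real reductive algebraic groups. *Journal of the London Mathematical Society*, 42:409–429, 1990.

[22] S.-T. Yau. Harmonic functions on complete Riemannian manifolds. *Communications on Pure and Applied Mathematics*, 28:201–228, 1975.
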